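# A Short Proof of the Regret and Generalization Bounds for Multi-Sample Structured Learning, with a Correction to the Empirical Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 2.1 in the supplement of Branson, Beijbom and Belongie [1] states three bounds for an online structured SVM solver. Under the assumptions used there (bounded features and a loss in $[0,1]$), we prove the regret bound and the last-iterate generalization bound with their original constants. The first follows from completing a square, and the second from one further induction. The third bound, on empirical error, cannot be proved at full strength because it is false as stated. We give counterexamples and two corrected versions. It holds in expectation, with its original constant, when examples are drawn with replacement. For passes in any order, it holds with an additional term.

## 1. The Multi-Sample Algorithm

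This section fixes the setting of [1] and isolates the one property of its updates that the proof of Theorem 2.1 needs.

### 1.1. Notation and Assumptions

Fix $\lambda>0$. For an example $Z=(X,Y)$, the structured hinge loss, regularized loss and training objective are

$$\ell(w;Z)=\max_{Y'}\big\{\langle w,\Psi(X,Y')-\Psi(X,Y)\rangle+\Delta(Y',Y)\big\},\tag{1}$$

$$f(w;Z)=\frac\lambda2\|w\|^2+\ell(w;Z),\qquad F_T(w)=\sum_{t=1}^T f(w;Z_t).\tag{2}$$

The prediction $g(X;w)$ is a label $Y'$ maximizing $\langle w,\Psi(X,Y')\rangle$. Maxima over labels are assumed to be attained, and all selections to be measurable.

Throughout, $\|\Psi\|\le R$ and $0\le\Delta\le1$. The bound $\Delta\le1$ is also assumed in [1], where it appears in the proof of Lemma 2.3. We write

$$L=\sqrt\lambda+2R,\qquad \varepsilon=\frac{L^2}{2\lambda},\qquad d(z,w)=\frac\lambda2\|z-w\|^2,$$

and let $\Pi$ be the projection onto the ball $B=\{w:\|w\|\le1/\sqrt\lambda\}$.

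### 1.2. A Single Condition For Exact and Approximate Updates

The algorithm starts at a fixed $w^0\in B$. Step $t$ receives an example $Z_t=(X_t,Y_t)$ and samples labels $\bar Y^1,\dots,\bar Y^K$, the first of which attains the maximum in $\ell(w^{t-1};Z_t)$. Put

$$v_j=\Psi(X_t,\bar Y^j)-\Psi(X_t,Y_t),\qquad \Delta_j=\Delta(\bar Y^j,Y_t).$$

For weights $\alpha_j\ge0$ with $\sum_j\alpha_j\le1$, define

$$w_\alpha=\frac{t-1}{t}\,w^{t-1}-\frac1{\lambda t}\sum_j\alpha_jv_j,\qquad D(\alpha)=\sum_j\alpha_j\Delta_j-\frac{\lambda t}2\|w_\alpha\|^2.\tag{3}$$

The step sets $w^t=\Pi w_\alpha$, for any such $\alpha$ satisfying

$$D(\alpha)\ge D(e_1),\qquad e_1=(1,0,\dots,0).\tag{4}$$

These choices may be randomized, but may not use future examples.

Up to an additive constant, $D$ is the objective that the updates of [1] optimize at step $t$. Both updates satisfy Eq. 4. The exact update maximizes $D$. The approximate update maximizes $D$ on the segment from $0$ to $e_1$, and its later moves are line searches that cannot lower $D$.

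## 2. Bounds For Structured SVMs

Parts 1 and 2 below are the corresponding parts of Theorem 2.1 in [1]. Part 3 is a correction: [1] asserts Eq. 7 without the expectation, for $m$ passes through the data, and Section 3 disproves that assertion.

**Theorem 2.1** *Assume $\|\Psi\|\le R$ and $0\le\Delta\le1$, and let $L=\sqrt\lambda+2R$. The algorithm of Section 1.2 has the following guarantees.*

1. **Online Regret:** *For every sequence of examples,*

$$\frac1T\sum_{t=1}^T\Delta(g(X_t;w^{t-1}),Y_t)\le\frac1T\min_wF_T(w)+\frac{L^2(\log T+1)}{2\lambda T}.\tag{5}$$

2. **Generalization Error:** *If $Z_1,\dots,Z_n$ and $Z=(X,Y)$ are independent and identically distributed, the last iterate satisfies*

$$\mathbb E\,\Delta(g(X;w^n),Y)\le\min_w\mathbb E f(w;Z)+\frac{L^2(\log n+1)}{2\lambda n}.\tag{6}$$

3. **Empirical Error (corrected):** *Fix a training set $Z_1,\dots,Z_n$. Run $T=mn$ steps, each on an example drawn independently and uniformly from this set. Then $\bar w=\frac1T\sum_{t=1}^Tw^{t-1}$ satisfies*

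$$\mathbb E\,\frac1nF_n(\bar w)\le\frac1n\min_wF_n(w)+\frac{L^2(\log(mn)+1)}{2\lambda mn}.\tag{7}$$

The regret proof in [1] is of the primal-dual kind developed by Kakade and Shalev-Shwartz [2], where any update that raises the dual enough inherits the bound. It tracks a dual objective over the whole run, computes the effect of projection on it, and applies weak duality. We replace these steps by one identity, which turns Eq. 4 into a telescoping inequality (Lemma 2.2). Such inequalities are familiar for subgradient steps [3] and for exact proximal steps on lower models [4]. The observation that the optimum lies in $B$ goes back to Pegasos [5].

For Part 2, [1] appeals to its regret bound and a cited theorem. The usual online-to-batch conversion, however, controls the average risk of the iterates, whereas Eq. 6 concerns $w^n$. For the last iterate of stochastic subgradient descent, Shamir and Zhang [6] obtain the rate $17L^2(\log n+1)/(\lambda n)$, and de Feo [7] obtains $L^2(\log n+\frac32)/(\lambda(n+1))$. Neither is small enough to give Eq. 6.

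Our proof of Part 2 borrows two ideas. Moving the comparison point toward the current iterate is due to Zamani and Glineur [8], and was extended to stochastic methods by Liu and Zhou [9]. The Moreau envelope was used as a potential by Davis and Drusvyatskiy [10], and appears with a varying parameter in the last-iterate analyses [11, 12, 13]. What we add is the closed-form induction hypothesis of Lemma 2.3. It gives exactly the constant in Eq. 6, with no sequence of weights to construct and no sum to estimate.

**Proof** By Lemma 2.4, it suffices to prove Eqs. 5 and 6 with $f$ in place of $\Delta$, and each minimum over $w$ is attained in $B$.

*Part 1.* Sum Lemma 2.2 over $t$. The distance terms telescope, so for every $z\in B$,

$$\sum_{t=1}^Tf(w^{t-1};Z_t)\le\sum_{t=1}^Tf(z;Z_t)+\varepsilon(\log T+1).\tag{8}$$

Minimizing over $z$ and dividing by $T$ gives Eq. 5.

*Part 2.* Let $P(w)=\mathbb E_Zf(w;Z)-\min_u\mathbb E_Zf(u;Z)$. Apply Lemma 2.2 to a step with index $n$, taken from an arbitrary $w\in B$ on the example $Z$. Drop the distance term on the left and average over $Z$ to get

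$$P(w)\le P(z)+(n-1)\,d(z,w)+\frac\varepsilon n\qquad\text{for all }z,w\in B.$$

Now set $w=w^n$, minimize over $z$, and take expectations. Lemma 2.3, with $\rho=n-1$, gives

$$\mathbb EP(w^n)\le\frac{\varepsilon\log n}n+\frac\varepsilon n,$$

which proves Eq. 6.

*Part 3.* Apply Eq. 8 to the sampled sequence, with $z$ the minimizer of $F_n$, and take expectations. The example drawn at step $t$ is independent of $w^{t-1}$, so the $t$-th term on the left has mean $\mathbb EF_n(w^{t-1})/n$. Dividing by $T$ and applying Jensen's inequality to $F_n$ gives Eq. 7. ∎

**Lemma 2.2** *A step with index $t\ge1$, taken from any $w^{t-1}\in B$, satisfies for all $z\in B$*

$$f(w^{t-1};Z_t)+t\,d(z,w^t)\le f(z;Z_t)+(t-1)\,d(z,w^{t-1})+\frac\varepsilon t.\tag{9}$$

**Proof** Write $x=w^{t-1}$. Completing the square shows that, for all $\alpha$ and $z$,

$$\frac\lambda2\|z\|^2+\sum_j\alpha_j\big(\langle z,v_j\rangle+\Delta_j\big)+(t-1)\,d(z,x)-t\,d(z,w_\alpha)=D(\alpha)+(t-1)\,d(0,x).$$

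By Eq. 4, the left side at the chosen $\alpha$ and any $z$ is at least its value at $\alpha=e_1$, $z=x$. That value is

$$f(x;Z_t)-\frac{\|\lambda x+v_1\|^2}{2\lambda t}\ge f(x;Z_t)-\frac\varepsilon t,$$

because $\|\lambda x\|\le\sqrt\lambda$ and $\|v_1\|\le2R$. The sum over $j$ is at most $\ell(z;Z_t)$, since each bracket is at most this nonnegative number. Finally, $d(z,w_\alpha)\ge d(z,w^t)$, since $z\in B$ and $w^t=\Pi w_\alpha$. ∎

**Lemma 2.3** *Let the examples be independent and identically distributed, and let $P$ be as above. For real $\rho$, define*

$$M_t(\rho)=\mathbb E\min_{z\in B}\big\{P(z)+\rho\,d(z,w^t)\big\}.$$

*Then for $t\ge1$ and $0\le\rho\le t-1$,*

$$M_t(\rho)\le\frac{\varepsilon\log(1+\rho)}t.\tag{10}$$

**Proof** By Lemma 2.4, $\min_BP=0$. Hence $M_t(\rho)\le0$ whenever $\rho\le0$, which settles $t=1$. For $t\ge2$, put $a=\rho/t\in[0,1]$ and

$$\rho'=\frac{a(t-1)}{(1+a)^2}-\frac a{1+a}=\frac{a(t-2-a)}{(1+a)^2},\qquad\text{so that}\qquad1+\rho'=\frac{1+at}{(1+a)^2}.$$

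Let $x=w^{t-1}$, let $y$ minimize $P(y)+\rho'd(y,x)$ over $B$, and set $z=(y+ax)/(1+a)\in B$. The definition of $z$ and the $\lambda$-strong convexity of $P$ give

$$d(z,x)=\frac{d(y,x)}{(1+a)^2},\qquad(1+a)P(z)-aP(x)\le P(y)-\frac a{1+a}\,d(y,x).$$

The pair $(x,z)$ is independent of $Z_t$, so Eq. 9 holds in expectation with $P$ in place of $f$. Therefore

$$\begin{aligned}M_t(\rho)&\le\mathbb E\big[P(z)+at\,d(z,w^t)\big]\\&\le\mathbb E\big[(1+a)P(z)-aP(x)+a(t-1)\,d(z,x)\big]+\frac{a\varepsilon}t\\&\le M_{t-1}(\rho')+\frac{a\varepsilon}t.\end{aligned}$$

If $t=2$, then $\rho'\le0$, and Eq. 10 follows from $a\le\log(1+2a)$ on $[0,1]$.

If $t\ge3$, then $0\le\rho'\le t-2$, so by induction it suffices to show

$$\frac{\log(1+at)-2\log(1+a)}{t-1}+\frac at\le\frac{\log(1+at)}t.$$

After clearing denominators, this says that $h(a)=2t\log(1+a)-\log(1+at)-a(t-1)$ is nonnegative. Indeed $h(0)=0$, and on $[0,1]$,

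$$h'(a)=t(1-a)\Big(\frac1{1+a}-\frac1{1+at}\Big)+\frac1{1+at}>0.\qquad∎$$

**Lemma 2.4** *For all $w$ and $Z=(X,Y)$, we have $0\le\Delta(g(X;w),Y)\le\ell(w;Z)$ and $f(\Pi w;Z)\le f(w;Z)$.*

**Proof** For the first claim, take $Y'=g(X;w)$ in Eq. 1, where the inner product is then nonnegative.

For the second, let $w\notin B$, so that $\Pi w=sw$ with $0<s<1$ and $\lambda\|w\|^2=s^{-2}$. By convexity,

$$\ell(sw;Z)\le s\,\ell(w;Z)+(1-s)\,\ell(0;Z)\le\ell(w;Z)+1-s.$$

Meanwhile the regularizer falls by $(s^{-2}-1)/2\ge1-s$. ∎

## 3. Empirical Error For Passes Without Replacement

This section shows why Part 3 had to be changed. Nothing in it is used to prove Theorem 2.1. For a run of $m$ passes through $n$ examples, let

$$\Gamma=\frac1nF_n(\bar w)-\frac1n\min_wF_n(w).$$

The claim in [1] is that

$$\Gamma\le\frac{L^2(\log(mn)+1)}{2\lambda mn}.\tag{11}$$

Its proof uses $\sum_tf(\bar w;Z_t)\le\sum_tf(w^{t-1};Z_t)$. Jensen's inequality does not give this, because the function changes from term to term.

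### 3.1. Two Counterexamples

**Proposition 3.1** *For every $m\ge1$ and every even $n$, there is a one-dimensional binary problem with $\lambda=4$ and $L=3$ on which $m$ cyclic passes from $w^0=0$ give $\Gamma\ge1/(32m^2)$.*

For fixed $m$, the right side of Eq. 11 tends to zero as $n$ grows. So Eq. 11 is false, and no larger constant repairs it. For instance, $m=1$ and $n=300$ give $\Gamma>0.031$, against a claimed bound below $0.026$.

**Proof** Take labels $\pm1$, the zero-one loss, and $\Psi(X,Y)=Y/2$. List $n/2$ positive examples followed by $n/2$ negative ones. On $B=[-\frac12,\frac12]$, the wrong label is the unique maximizer in Eq. 1, and $F_n(w)/n=1+2w^2$.

Only the total weight $\alpha\in[0,1]$ on the wrong label affects Eq. 3, and $D'(\alpha)=1-Y_tw_\alpha>0$. Eq. 4 therefore forces $\alpha=1$, and

$$w^t=\frac1{4t}\sum_{s=1}^tY_s.$$

Every iterate is nonnegative, and $w^t=\frac14$ for $1\le t\le n/2$. Thus $\bar w\ge1/(8m)$ and $\Gamma=2\bar w^2\ge1/(32m^2)$. ∎

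Shuffling the data does not rescue Eq. 11, even in expectation. The next example adapts an idea of Koren, Livni, Mansour and Sherman [14]: each step raises the loss on the examples already seen.

**Proposition 3.2** *For every $n$ divisible by $3$, there are a problem with $\lambda=1$ and $L=3$, and a rule for breaking ties in Eq. 1, such that one pass from $w^0=0$ in any order gives $\Gamma\ge1/(9\sqrt{3n})$.*

**Proof** Give the feature space an orthonormal basis $(b_A)$ indexed by the subsets $A\subseteq\{1,\dots,n\}$. Let $Q_i$ project onto the coordinates with $i\in A$. The labels are the points of the closed unit ball, $\Delta$ is the zero-one loss, $Z_i=(i,0)$, and $\Psi(i,Y)=Q_iY$. Then $\ell(w;Z_i)=1+\|Q_iw\|$ and $\min_wF_n(w)/n=1$.

Take $K=1$. For the order $i_1,\dots,i_n$, put $A_t=\{i_1,\dots,i_t\}$. We show by induction that ties can be broken so that $w^t=\frac1t\sum_{s\le t}b_{A_s}$. At step $t$ we have $Q_{i_t}w^{t-1}=0$, so every nonzero label is a maximizer. Choose $-b_{A_t}$, which is determined by $w^{t-1}$ and $i_t$. Then $D(\alpha)=\alpha-(t-1+\alpha^2)/(2t)$ is strictly increasing on $[0,1]$, so $\alpha=1$, as required.

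For $s\le2n/3$, the $A_s$-coordinate of $\bar w$ is $\frac1n\sum_{t=s}^{n-1}\frac1t\ge\frac1{3n}$. Each of the first $n/3$ indices in the order belongs to at least $n/3$ of these sets. Hence

$$\Gamma\ge\frac13\cdot\frac{\sqrt{n/3}}{3n}=\frac1{9\sqrt{3n}}.\qquad∎$$

### 3.2. A Bound For Passes in Any Order

By Proposition 3.1, a bound valid for all orders must contain a term that does not vanish as $n$ grows. One such term suffices.

**Proposition 3.3** *Assume $\|\Psi\|\le R$ and $0\le\Delta\le1$. After $m$ passes of the algorithm of Section 1.2, each in an arbitrary order,*

$$\Gamma\le\frac{L^2(\log(mn)+1)}{2\lambda mn}+\frac{n-1}n\cdot\frac{L^2(\log m+1)}{\lambda m}.$$

**Proof** Taking $z=w^{t-1}$ in Eq. 9 gives $\|w^t-w^{t-1}\|\le L/(\lambda t)$. Within pass $k$, let $x_r$ be the iterate before the $r$-th step, and let $f_r$ be the regularized loss of that step's example. Then

$$\|x_{r+1}-x_r\|\le\frac{L}{\lambda((k-1)n+r)}\le\frac L{\lambda kr}.$$

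Each $f_r$ is $L$-Lipschitz on $B$, and the move from $x_r$ to $x_{r+1}$ separates $2r(n-r)$ ordered pairs of indices. Hence

$$\sum_{j=1}^n\Big(\frac{F_n(x_j)}n-f_j(x_j)\Big)=\frac1n\sum_{i,j}\big(f_i(x_j)-f_i(x_i)\big)\le\frac Ln\sum_{r=1}^{n-1}2r(n-r)\frac L{\lambda kr}=\frac{(n-1)L^2}{\lambda k}.$$

Sum over $k\le m$ and add Eq. 8, with $z$ the minimizer of $F_n$. Dividing by $mn$ and applying Jensen's inequality to $F_n$ gives the claim. ∎
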